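# Saturation and exact learning rates of wide logistic network estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regularized least squares over one-hidden-layer logistic networks with free inner weights. The outer coefficients have $\ell^1$ norm at most $L$ and carry an $\ell^2$ penalty. The inputs have a density bounded above and below on the unit ball of $\mathbb R^d$, and the outputs are bounded, with conditional variance bounded below. The width $m$ and sample size $n$ satisfy $\min\{m,n\}\ge(1+L)^2n^{3/4}$. For every nonconstant $C^2$ regression function and every tuning, the squared error of a near-optimal network is at least $n^{-4(d+1)/(7d+5)}$, up to logarithms, and this order is attained. We also treat $C^2$ positive mixtures of threshold neurons that separate two fixed balls and whose directions fill part of a smooth algebraic set of dimension $k-1$. Their best learning exponent is exactly $\min\{\frac{k+1}{2k+1},\frac{4(d+1)}{7d+k+4}\}$. On such $k$-index targets with $k<d$, the estimator therefore attains the $k$-variate rate if and only if $k\ge3$. For a single logistic neuron we prove a lower bound whose exponent tends to $1/2$ as $d$ grows.**

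## I. Introduction

Let $X$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $z=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a Borel probability measure $\rho$ on $X\times\mathbb R$. Write $f_\rho(x)=E(y|x)$ for the regression function and $\|\cdot\|$ for the norm of $L^2_{\rho_X}$. Throughout we assume:

**(A)** $\rho_X$ has a density lying between two positive constants, and $|y|\le M$ and $\mathrm{Var}(y|x)\ge c_0>0$ almost surely.

With $\sigma(u)=1/(1+e^{-u})$, the hypothesis space is

$$\mathcal H_{m,L}=\Big\{g(x)=\sum_{j=1}^m c_j\sigma(a_j\cdot x+b_j):\ a_j\in\mathbb R^d,\ b_j\in\mathbb R,\ \sum_{j=1}^m|c_j|\le L\Big\}.$$

The algorithm minimizes over this space

$$\mathcal E_z(g)+\lambda\sum_{j=1}^m c_j^2,\qquad \mathcal E_z(g)=\frac1n\sum_{i=1}^n(g(x_i)-y_i)^2,\quad\lambda\ge0. \tag{1}$$

The infimum need not be attained. We call $f_z\in\mathcal H_{m,L}$ *admissible* if it comes within $n^{-3/4}$ of the infimum of (1) and

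$$\min\{m,n\}\ge(1+L)^2n^{3/4}. \tag{2}$$

Zhao and Yu [1] considered this estimator for $d=1$ and gave an upper bound for its error in terms of a K-functional. Such a bound leaves two questions open. What is the true rate at a given regression function? How much does the estimator gain when that function is smooth, or depends on few directions? In approximation theory, the fastest rate that a method achieves on nontrivial smooth functions is called its *saturation order*.

Most related results concern the worst case over a class. The approximation and entropy estimates of Barron [2], Makovoz [3], and Siegel and Xu [4] lead to the rate $n^{-(d+1)/(2d+1)}$ for sigmoidal networks with bounded outer coefficients. The ReLU analogue is treated in [5], [6]. Bach [7] proved slower bounds whose exponents depend only on the number of relevant directions. Ardeshir, Hsu and Sanford [8] showed that minimum norm interpolants of ridge data need not be ridge functions.

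Saturation is known for kernel ridge regression [9], and for $d=1$ the order $n^{-2/3}$ is familiar from total variation regularization [10]. General results on the error of convex least squares, including lower bounds, appear in [11]–[14]. To our knowledge, none of these determines the exponent of a wide network at a fixed smooth target when $d\ge2$.

Under (A) and (2), we show that the saturation order of (1) is $n^{-4(d+1)/(7d+5)}$, up to logarithms. We also find the exact exponent on a class of monotone mixtures of neurons, which contains multi-index and additive ridge functions.

The exponents come from the fact that (1) penalizes only the outer coefficients. Composing a network with a projective automorphism of $X$ costs nothing, and averaging over automorphisms of size $\varepsilon$ moves a smooth target by only $O(\varepsilon^2)$. At squared error $t$, the estimator therefore cannot exclude neurons tilted by $t^{1/4}$, and it uses them to fit noise. A $k$-variate estimator resolves its neurons at scale $t^{1/(k+1)}$. The tilt exceeds this scale exactly when $k<3$.

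Constants $c,C$ may depend on $d$ and $\rho$, but not on $n,m,L,\lambda$. The sample size is always large enough, depending on $\rho$.

## II. Threshold Networks and an Averaging Operator

Let $\Theta=S^{d-1}\times[-2,2]$, with the Euclidean distance and the natural product measure $d\theta$. For $\theta=(\omega,b)$ and a signed measure $\nu$ of total variation $\|\nu\|_1$, put

$$H_\theta(x)=1_{\{\omega\cdot x>b\}},\qquad T\nu=\int H_\theta\,d\nu(\theta),\qquad K_\ell=\{T\nu:\|\nu\|_1\le\ell\}.$$

The constants $0$ and $1$ are among the $H_\theta$. On $n$ points the $H_\theta$ have at most $(n+1)^{d+1}$ distinct restrictions. Hence $K_\ell$, restricted to the sample, is a polytope with at most $2(n+1)^{d+1}$ vertices.

*Proposition 1:* (a) A logistic network with $\sum|c_j|=\ell$ belongs to $K_\ell$.

(b) If $g\in K_\ell$, the infimum of $\mathcal E_z$ over logistic networks with $m$ neurons and coefficients $\pm\ell/m$ is at most $\mathcal E_z(g)+\ell^2/m$.

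(c) If $G\in C^{d+2}(2X)$, then $G|_X\in K_\ell$ with $\ell=C\|G\|_{C^{d+2}}$.

**Proof.** Part (a) follows from $\sigma(u)=\int1_{\{u>s\}}\sigma'(s)\,ds$. The other two arguments are those of [2].

For (b), write $g=\ell E(\pm H_\theta)$ with a random sign and parameter. The mean of $m$ independent copies has expected empirical error at most $\mathcal E_z(g)+\ell^2/m$. Moreover $H_\theta$ is the pointwise limit of $\sigma(j^2(\omega\cdot x-b)-j)$ as $j\to\infty$.

For (c), multiply $G$ by a cutoff and apply Fourier inversion, noting that $\cos(\zeta\cdot x+\phi)\in K_{1+2|\zeta|}$. ∎

Consider the matrices $V=\begin{pmatrix}S&v\\v^T&0\end{pmatrix}$, with $S$ skew-symmetric and $v\in\mathbb R^d$. The map $e^V$ preserves the cone $\{(x,x_0):|x|\le x_0\}$. It therefore induces a projective bijection $A_V$ of $X$, and

$$A_V(x)=x+Sx+v-(v\cdot x)x+O(|V|^2). \tag{3}$$

Projective maps preserve half-spaces, so $H_\theta\circ A_V=H_{\theta(V)}$ for some $\theta(V)\in\Theta$. Define

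$$I_\varepsilon g=E(g\circ A_V),\qquad V\text{ uniform on }\{|V|\le\varepsilon\}.$$

Define $J_\varepsilon$ in the same way with $v=0$, so that it averages over rotations only.

*Proposition 2:* Let $\varepsilon$ be small.

(a) Both operators map $T\nu$, for $\nu\ge0$, to $T\bar\nu$, where $\bar\nu\ge0$ has the same mass. In particular they map $K_\ell$ into itself.

(b) For $f\in C^2(X)$, we have $\|I_\varepsilon g-f\|\le C\|g-f\|+C\varepsilon^2\|f\|_{C^2}$, and likewise for $J_\varepsilon$.

(c) For each $b_0<1$ there is $\kappa>0$ such that, when $|b|\le b_0$, the law of $\theta(V)$ under $I_\varepsilon$ dominates $c\varepsilon^{-d}d\theta$ on the ball $B(\theta,2\kappa\varepsilon)$. Under $J_\varepsilon$, the threshold $b$ is unchanged, and the new direction lies within $C\varepsilon$ of $\omega$ and has density at most $C\varepsilon^{1-d}$.

**Proof.** For (a), take for $\bar\nu$ the law of $\theta(V)$ integrated against $\nu$.

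The Jacobians of the $A_V$ are bounded above and below, so $I_\varepsilon$ is bounded on $L^2_{\rho_X}$. Since $EV=0$, Taylor's formula and (3) give $|I_\varepsilon f-f|\le C\varepsilon^2\|f\|_{C^2}$. The same holds for $J_\varepsilon$, which proves (b).

By (3), the derivative of $\theta(V)$ at $V=0$ is

$$\dot\omega=S^T\omega-b\,(v-(v\cdot\omega)\omega),\qquad\dot b=-(1-b^2)\,v\cdot\omega .$$

This map is onto the tangent space of $\Theta$ when $|b|<1$. For $v=0$ it is onto the tangent space of the sphere. The implicit function theorem and compactness give (c). ∎

## III. Main Results

For $1\le k\le d$ put

$$\beta(k,d)=\min\Big\{\frac{k+1}{2k+1},\ \frac{4(d+1)}{7d+k+4}\Big\}.$$

The second entry is strictly smaller than the first exactly when $(k-3)(d-k)<0$. In particular, $\beta(1,d)=4(d+1)/(7d+5)$.

*Theorem 1:* Suppose that (A) holds and that $f_\rho\in C^2(X)$ is not constant. With probability at least $1-1/n$, every admissible $f_z$ satisfies

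$$\|f_z-f_\rho\|^2\ge n^{-\frac{4(d+1)}{7d+5}}\log^{-3}n .$$

The bound holds simultaneously for all $\lambda\ge0$ and all $m,L$ obeying (2). Choosing these parameters from the data cannot improve it.

*Definition 1:* A function $f=T\mu\in C^2(X)$ with $\mu\ge0$ is a *monotone mixture of dimension $k$* if the following conditions hold.

(i) The measure $\mu$ is supported on $\Sigma\times(-1,1)$, where $\Sigma\subset S^{d-1}$ is a smooth compact manifold of dimension $k-1$ without boundary. Some homogeneous polynomial $P$ of even degree $2j\ge2$ vanishes on $\Sigma$ and satisfies $P(\omega)\ge c\,\mathrm{dist}(\omega,\Sigma)^2$ on $S^{d-1}$.

(ii) There are two open balls in $X$ such that every $H_\theta$ with $\theta\in\mathrm{supp}\,\mu$ equals $0$ on the first and $1$ on the second.

(iii) On some nonempty open subset of $\Sigma\times(-1,1)$, the measure $\mu$ dominates a positive multiple of the surface measure.

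*Theorem 2:* Suppose that (A) holds and that $f_\rho=T\mu$ is a monotone mixture of dimension $k$. Put $\beta=\beta(k,d)$. Each of the following holds with probability at least $1-1/n$.

(a) Every admissible $f_z$ with $L\ge\|\mu\|_1$ and $\lambda=m(\log n/n)^{\beta/2}$ satisfies
$$\|f_z-f_\rho\|^2\le C(\log n/n)^{\beta}.$$

(b) Every admissible $f_z$ satisfies
$$\|f_z-f_\rho\|^2\ge n^{-\beta}\log^{-3}n.$$

*Remark 1:* There are two basic examples of $\Sigma$.

- Let $\Sigma$ be the unit sphere of a $k$-dimensional subspace, and let $P$ be the squared distance to that subspace. Then $f_\rho$ depends on $k$ linear forms.
- Let $\Sigma=\{\pm\omega_1,\dots,\pm\omega_s\}$ and $P(\omega)=\prod_i(|\omega|^2-(\omega\cdot\omega_i)^2)$. Then $k=1$, and $f_\rho$ is a sum of $s$ monotone ridge functions.

In both cases, a nonzero smooth density $\mu\ge0$ supported near a point $(\omega_0,0)$, $\omega_0\in\Sigma$, gives a $C^\infty$ target satisfying Definition 1. The case $k=1$ shows that the exponent in Theorem 1 is sharp.

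*Remark 2:* The exponent $\beta(k,k)=(k+1)/(2k+1)$ is what the estimator achieves when it is told the relevant subspace. For $k\ge3$, not knowing the subspace costs at most logarithms. For $k\in\{1,2\}$ and $d>k$, it costs a power of $n$, and the exponent decreases to $4/7$ as $d\to\infty$. For $k=d$, even these $C^\infty$ targets are learned only at the worst-case rate.

*Theorem 3:* Suppose that (A) holds and that $f_\rho(x)=\sigma(a\cdot x+b)$ with $a\ne0$. With probability at least $1-1/n$, every admissible $f_z$ satisfies

$$\|f_z-f_\rho\|^2\ge n^{-\gamma}\log^{-3}n,\qquad\gamma=\frac{(d+1)(d+5)}{2d^2+10d+6}.$$

*Remark 3:* For this target, least squares over a single neuron has error $O(\log n/n)$ by the usual covering argument [15]. The slow rate is thus caused by the width, and no value of $\lambda$ removes it. We do not claim that $\gamma$ is sharp.

## IV. Preliminaries

Functions are identified with their vectors of sample values. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\xi_i=y_i-f_\rho(x_i)$. Given the inputs, the $\xi_i$ are independent, centered and bounded, and $E|\xi_i|\ge c$.

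Split $\{1,\dots,n\}$ into $Q=\lceil\log^3n\rceil$ blocks, each of size at least $n/(2Q)$. For a set $I$ of indices, put $\|g\|_I^2=|I|^{-1}\sum_{i\in I}g(x_i)^2$. Let $\delta=n^{-1/2}\log^4n$.

*Lemma 1:* With probability at least $1-n^{-2}$, the following holds for all $\ell\ge0$ and $g\in K_\ell$, and for $I$ equal to any block or to the whole sample:

$$\big|\|g\|_I-\|g\|\big|\le\ell\delta,\qquad\big|\|g-f_\rho\|_n-\|g-f_\rho\|\big|\le(1+\ell)\delta. \tag{4}$$

**Proof.** We use the chaining argument of Rudelson and Vershynin [16]. Let $\mathcal G$ be the absolutely convex hull of $K_1$ and $f_\rho/M$. It suffices to show that, for a sample of any large size $s$,
$$\sup_{g\in\mathcal G}\big|\|g\|_s-\|g\|\big|\le Cs^{-1/2}\log^2s$$
with probability at least $1-s^{-4}$.

Let $\|\cdot\|_s'$ be the norm of an independent sample. For each $g\in\mathcal G$ we have $E(\|g\|_s'-\|g\|)^2\le1/s$. By symmetrization, it is therefore enough to bound $\sup|\|g\|_s-\|g\|_s'|$.

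Condition on the unordered pairs $\{x_i,x_i'\}$. Then $Z_g=\|g\|_s^2-\|g\|_s'^2$ is a Rademacher process. On the set $\{\|g\|_s^2+\|g\|_s'^2\le u^2\}$, its increments are sub-Gaussian with parameter $Cus^{-1/2}\|g-\tilde g\|_\infty$, and are bounded by $Cu\|g-\tilde g\|_\infty$. Here the maximum norm is taken over the $2s$ points.

Sampling $C\eta^{-2}\log s$ vertices and applying Hoeffding's inequality shows that $\mathcal G$ has an $\eta$-net in this norm of logarithmic size at most $C\eta^{-2}\log^2s$. Chaining down to $\eta=s^{-1/2}$ gives $\sup|Z_g|\le Cus^{-1/2}\log^2s$, outside probability $s^{-6}$. Apply this for dyadic $u\in[s^{-1/2},2]$, and divide by $\|g\|_s+\|g\|_s'$. ∎

Inputs satisfying (4) are called *regular*. In Lemmas 2–4, expectations are taken with the inputs fixed.

*Lemma 2:* Let $e\in\mathbb R^n$ have independent, centered, uniformly sub-Gaussian coordinates.

(a) Suppose $E|e_i|\ge2c_1$ for all $i$. Replacing some coordinates by independent centered variables bounded by $c_1$ does not increase the expectation of a convex function of $e$.

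(b) Let $Y$ be spanned by $N\ge1$ of $p$ fixed vectors, where $Y$ and $N$ may depend on $e$. If $P_Y$ is the orthogonal projection onto $Y$, then $E|P_Ye|^2\le C\log(4p)\,EN$.

**Proof.** (a) Conditioning $e_i$ on the event $\{e_i>0\}$ or its complement gives a centered variable with one value at least $c_1$ and one at most $-c_1$. Between these values, a convex function lies below its chord. Replace the coordinates one at a time.

(b) For fixed $Y$ and small $c$, we have $E\exp(c|P_Ye|^2)\le2^{\dim Y}$. Summing over all choices of $Y$ gives $E\exp(c|P_Ye|^2-N\log(4p))\le1$. Now apply Jensen's inequality. ∎

Fix $g_0\in K_\ell$, and let $K=K_\ell-g_0\subset\mathbb R^n$. Let $h(e)$ be the projection of $e$ onto $K$, and put

$$F(e)=\max_{h\in K}\{2\langle e,h\rangle_n-\|h\|_n^2\}.$$

The maximum is attained at $h(e)$. The function $F$ is convex, with gradient $2h$ for $\langle\cdot,\cdot\rangle_n$. Since $0\in K$ and the objective is strongly concave,

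$$\|h(e)\|_n^2\le\langle e,h(e)\rangle_n\le F(e)\le2\langle e,h(e)\rangle_n, \tag{5}$$

$$F(e')\ge F(e)+2\langle e'-e,h(e)\rangle_n+\|h(e')-h(e)\|_n^2. \tag{6}$$

The next lemma shows that the estimator cannot fit noise without moving away from the target. Its proof uses the link between Stein's formula and the dimension of a face, as in [17]. Because the noise may be discrete, we first make a small part of it Gaussian.

*Lemma 3:* Let the inputs be regular and let $\ell\le n$. With probability at least $1-n^{-4}$,

$$\|h(\xi)\|_n^2\ge\frac{c\,EF(\xi)}{\log^2n}-C(1+\ell)^2\delta^2 .$$

**Proof.** Put $e=\xi/2$, $S=E\langle e,h(e)\rangle_n$, $U=E\|h(e)\|_n^2$ and $\Delta=(1+\ell)^2\delta^2$.

*Step 1: changing one block.* For a block $I$, let $e_I$ agree with $e$ on $I$ and vanish elsewhere. Some block satisfies $E\langle e_I,h(e)\rangle_n\le S/Q$. Put $e^0=e-e_I$. Jensen's inequality gives $EF(e^0)\le EF(e)$, so (6) yields

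$$E\|h(e^0)-h(e)\|_n^2\le2S/Q,\qquad EF(e^0)\ge EF(e)-2S/Q. \tag{7}$$

Let $w$ be an independent Gaussian vector supported on $I$, with independent coordinates of variance $s^2=c/\log n$. The function $F$ is $4\ell$-Lipschitz. For small $c$, truncating $2w$ and applying Lemma 2(a) therefore gives $EF(e^0+2w)\le EF(e)+n^{-2}$.

Put $e^1=e^0+w$. Apply (6) from $e^0$ to $e^1$, and then from $e^1$ to $e^0+2w$. Since $E\langle w,h(e^0)\rangle_n=0$, we obtain

$$E\|h(e^1)-h(e^0)\|_n^2+2E\langle w,h(e^1)\rangle_n\le2S/Q+n^{-2}. \tag{8}$$

*Step 2: reduction to few vertices.* Let $W$ be the direction space of the smallest face of $K$ containing $h(e^1)$. For small $v$, the smallest face containing $h(e^1+v)$ contains that face. Both residuals are then orthogonal to $W$, so $P_W(h(e^1+v)-h(e^1))=P_Wv$. Firm nonexpansiveness of the projection gives

$$v\cdot(h(e^1+v)-h(e^1))\ge|P_Wv|^2.$$

Thus $\partial_ih_i(e^1)\ge(P_W)_{ii}$ wherever this derivative exists. Let $P_I$ be the coordinate projection onto $I$. Gaussian integration by parts gives

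$$E\langle w,h(e^1)\rangle_n\ge\frac{s^2}{n}E\,\mathrm{tr}(P_WP_IP_W)\ge0. \tag{9}$$

Let $W_1\subset W$ be spanned by the eigenvectors of $P_WP_IP_W$ with eigenvalue above $1/(8Q)$. By (8) and (9), $E\dim W_1\le C(nS+1)\log n$.

By Carathéodory's theorem, there is a convex combination $\tilde h$ of $N\le\dim W_1+2$ vertices of the face such that
$$P_{W_1}\tilde h=P_{W_1}h(e^1),\qquad\langle e^1,\tilde h\rangle_n=\langle e^1,h(e^1)\rangle_n.$$
The difference $v=\tilde h-h(e^1)$ lies in $W\ominus W_1$, so $\|v\|_I\le\frac12\|v\|_n$. It also lies in $K_{2\ell}$, so (4) gives $\|v\|_I\ge\|v\|_n-4\ell\delta$. Hence $\|v\|_n\le8\ell\delta$. With (7)–(9), this yields

$$E\|\tilde h\|_n^2\le C(U+S/Q+\Delta).$$

*Step 3: the bound in expectation.* By (5), (7) and Jensen's inequality,
$$E\langle e^1,\tilde h\rangle_n\ge\tfrac12EF(e^1)\ge\tfrac12EF(e^0)\ge S/4.$$
Apply the Schwarz inequality, and Lemma 2(b) to the span of the $N$ vertices. We get

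$$S^2\le C\log^2n\,(S+1/n)(U+S/Q+\Delta).$$

Since $Q\ge\log^3n$, it follows that

$$S\le C(U+\Delta)\log^2n. \tag{10}$$

*Step 4: concentration.* Evaluating each of the two objectives at the maximizer of the other gives

$$\|h(\xi)\|_n^2\ge F(\xi)-2F(\xi/2)\ge\|h(\xi/2)\|_n^2. \tag{11}$$

Put $a=EF(\xi)$ and $D=a-2EF(\xi/2)$. Then $D\ge U$. By (5) and (10),
$$a\le D+4S\le C(D+\Delta)\log^2n.$$

The function $\sqrt F$ has convex sublevel sets, and by (5) it is $1$-Lipschitz for $\|\cdot\|_n$. For such a function of independent bounded variables, Talagrand's inequality [18, Theorem 7.12] bounds the probability of a deviation $u$ from the median by $4e^{-cnu^2}$.

With probability at least $1-n^{-4}$, both $F(\xi)$ and $F(\xi/2)$ are therefore within $C\sqrt{a\log n/n}+C\log n/n$ of their means. Insert this in (11), and use $D\ge ca/\log^2n-\Delta$. ∎

For a measure $\pi$ on $\Theta$, let $\pi^r$ be its average over the shifts $b\mapsto b+u$, with $u$ uniform on $[-r,r]$.

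*Definition 2:* A function $g\in K_\ell$ is *spread at scale $r$* if $g=g_1\pm T\pi^r$, where $g_1\in K_{\ell-\|\pi\|_1}$ and $\pi\ge0$ is supported in $\{|b|\le b_0\}$ and satisfies

$$\|\pi\|_1\ge c_1,\qquad\sup_\theta\pi(B(\theta,r))\le C_1(nr)^{-1/2}.$$

Here $b_0<1$ and $c_1,C_1>0$ are independent of $n$ and $\ell$.

*Lemma 4:* Let the inputs be regular, and let $n^{-1/2}\le r\le(1-b_0)/2$. If $g_0$ is spread at scale $r$, then $EF(\xi)\ge c\sqrt{r/n}$.

**Proof.** By moving part of $\pi^r$ into $g_1$, we may assume $\|\pi\|_1=c_1$. Choose a nonzero $\Psi\in C_c^\infty(-1,1)$ such that $\psi=\Psi^{(d)}$ satisfies $|\psi'|\le1/2$. Consider the ridgelets (cf. [19])

$$\psi_\theta(x)=\psi\Big(\frac{\omega\cdot x-b}{r}\Big)=\int_{-1}^1\psi'(s)H_{\omega,b+rs}(x)\,ds,$$

and put

$$u=\int\mathrm{sign}\langle\xi,\psi_\theta\rangle_n\;\psi_\theta\,d\pi(\theta).$$

For $|\tau|\le1$, the function $\frac12+\tau\psi'$ is a probability density on $[-1,1]$. Hence $g_0+\tau u\in K_\ell$.

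We have $\|\psi_\theta\|\ge c\sqrt r$ on the support of $\pi$, and by (4) the same holds for $\|\psi_\theta\|_n$. Lemma 2(a) and Khintchine's inequality give

$$E\langle\xi,u\rangle_n=\int E|\langle\xi,\psi_\theta\rangle_n|\,d\pi\ge c\sqrt{r/n}. \tag{12}$$

To bound $\|u\|$, take a smooth $\chi\ge1_X$ supported in $2X$, and put $G(\theta,\theta')=\int\chi\psi_\theta\psi_{\theta'}\,dx$. Let $a$ be the length of the component of $\omega'$ orthogonal to $\omega$. If $a>r$, integrate by parts $d$ times in the direction of that component, along which $\psi_\theta$ is constant. In all cases we obtain

$$|G(\theta,\theta')|\le C\min\{1,r/a\}^d\int_{2X}|\psi_\theta(x)|\,1_{\{|\omega'\cdot x-b'|\le r\}}\,dx .$$

For fixed $x$ and $\theta$, the set of $\theta'$ with $a\le2^ir$ and $|\omega'\cdot x-b'|\le r$ is covered by $C2^{i(d-1)}$ balls of radius $r$. Also $\int_{2X}|\psi_\theta|\le Cr$. Summing over $i\ge0$ gives

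$$\int|G(\theta,\theta')|\,d\pi(\theta')\le Cr(nr)^{-1/2}.$$

Thus $\|u\|^2\le C\sqrt{r/n}$, and by (4) also $\|u\|_n^2\le C\sqrt{r/n}$. Now use $F(\xi)\ge2\tau\langle\xi,u\rangle_n-\tau^2\|u\|_n^2$ and (12), with a small constant $\tau>0$. ∎

The upper bound needs a dual certificate with quadratic growth, a device familiar from super-resolution [20]. Here the growth is produced by a differential operator.

*Lemma 5:* Let $\mu\ge0$ satisfy (i) and (ii) of Definition 1, and put $D(\theta)=\mathrm{dist}(\omega,\Sigma)$. For every signed measure $\nu$,

$$\|\nu\|_1-\|\mu\|_1\ge c\int D^2\,d|\nu|-C\|T\nu-T\mu\|.$$

**Proof.** Shrink the balls in (ii) to a common radius $s_0$, and let their centers be $p_0$ and $p_1$. Let $\chi$ be a smooth probability density that is positive exactly on the open ball $B(0,s_0)$. Put

$$u_1=\chi(\cdot-p_1)-\tfrac12\chi(\cdot-p_0),\qquad v=\int_0^1s^{2j-1}\chi(\cdot-p_0-s(p_1-p_0))\,ds .$$

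Both functions are supported in $X$. The continuous function $\eta_1(\theta)=\int u_1H_\theta\,dx$ takes values in $[-\frac12,1]$. It equals $1$ exactly on the compact set

$$\Gamma=\{\theta:\ \omega\cdot p_0+s_0\le b\le\omega\cdot p_1-s_0\},$$

which contains $\mathrm{supp}\,\mu$.

Let $\Phi(\theta)=\partial_b^{2j}\int vH_\theta\,dx$. This function is continuous, and integration by parts gives $\int(P(\partial)v)H_\theta\,dx=P(\omega)\Phi(\theta)$.

Before convolution with $\chi$, the integral $\int vH_\theta\,dx$ equals $(1-s^{2j})/(2j)$ for $0<s<1$, where $s=(b-\omega\cdot p_0)/(\omega\cdot(p_1-p_0))$. Hence on $\Gamma$,

$$\Phi(\theta)=-(2j-1)!\,(\omega\cdot(p_1-p_0))^{-2j}\le-4^{-j}.$$

It follows that $\Phi\le-c$ on a neighborhood of $\Gamma$. Outside that neighborhood, $\eta_1\le1-c$.

For a small constant $\tau>0$, put $u=u_1+\tau P(\partial)v$. Then $\eta(\theta)=\int uH_\theta\,dx=\eta_1+\tau P\Phi$ satisfies $|\eta|\le1-cD^2$ on $\Theta$, and $\eta=1$ on $\mathrm{supp}\,\mu$. Therefore

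$$\|\nu\|_1-c\int D^2d|\nu|\ge\int\eta\,d\nu=\|\mu\|_1+\int u\,(T\nu-T\mu)\,dx .$$

The Schwarz inequality and (A) complete the proof. ∎

## V. Proofs of the Main Theorems

The three lower bounds follow from one criterion. For $1/2<\beta\le2/3$, set

$$t=n^{-\beta}\log^{-3}n,\qquad r=nt^2\log^5n. \tag{13}$$

*Proposition 3:* Suppose that whenever $K_\ell$ contains a function $g$ with $\|g-f_\rho\|^2\le t$, it also contains a function $g_\ell$ that is spread at scale $r$ and satisfies $\|g_\ell-f_\rho\|^2\le Ct$. Then, with probability at least $1-1/n$, every admissible $f_z$ satisfies $\|f_z-f_\rho\|^2>t$.

**Proof.** Consider the values $\ell\in n^{-1}\mathbb Z\cap[0,n^{1/8}]$ to which the hypothesis applies, and fix $g_\ell$ for each. Let $\Pi_\ell$ be the empirical projection onto $K_\ell$.

We have $\sqrt{r/n}=t\log^{5/2}n$ and $(1+\ell)^2\delta^2=o(t)$. By Lemmas 1, 3 and 4, with probability at least $1-1/n$ the inputs are regular and

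$$\|\Pi_\ell(g_\ell+\xi)-g_\ell\|_n^2\ge ct\log^{1/2}n\quad\text{for all these }\ell. \tag{14}$$

Suppose that on this event an admissible $f_z$ has error at most $t$. Put $\ell_z=\sum|c_j|$, and let $\ell$ be the least multiple of $1/n$ with $\ell\ge\ell_z$. By (2) and Proposition 1(a), this is one of the values in (14).

A network with coefficients $\pm\ell_z/m$ has penalty $\lambda\ell_z^2/m\le\lambda\sum c_j^2$. Proposition 1(b) and (2) therefore give

$$\mathcal E_z(f_z)\le\min_{K_{\ell_z}}\mathcal E_z+2n^{-3/4}\le\min_{K_\ell}\mathcal E_z+Cn^{-3/4}.$$

Since $f_z\in K_\ell$, convexity gives $\|f_z-\Pi_\ell y\|_n^2\le Cn^{-3/4}$. The projection is nonexpansive and $y=f_\rho+\xi$, so by (4),

$$\|\Pi_\ell(g_\ell+\xi)-g_\ell\|_n\le\|\Pi_\ell y-f_\rho\|_n+2\|g_\ell-f_\rho\|_n\le C\sqrt t .$$

This contradicts (14). ∎

We shall use one calculation repeatedly. Let $q\ge1$, $0\le\alpha\le(q-1)/4$ and $\beta=(q+1)/(2q+1-\alpha)$. Then $1/2<\beta\le2/3$, and (13) gives

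$$r^qt^{-\alpha}=(nr)^{-1/2}(\log n)^{3\alpha-q-1/2}\le(nr)^{-1/2}. \tag{15}$$

**Proof of Theorem 1.** Take $\beta=4(d+1)/(7d+5)$ in (13), and put $\varepsilon=t^{1/4}$. Since $\beta>4/7$, we have $r=o(\varepsilon)$.

Let $g=T\nu$, with $\|\nu\|_1\le\ell$ and $\|g-f_\rho\|^2\le t$. Put $g_\ell=I_\varepsilon g$. By Proposition 2, $g_\ell\in K_\ell$ and $\|g_\ell-f_\rho\|^2\le Ct$. It remains to show that $g_\ell$ is spread.

Choose $b_0<1$, a closed ball $U\subset\{|x|<b_0\}$ and a unit vector $e$ such that $\partial_ef_\rho\ge c$ near $U$. Since $t=\varepsilon^4$, Chebyshev's inequality shows that $g(x+\varepsilon e)-g(x)\ge c\varepsilon$ on at least half of $U$. At each such $x$,

$$|\nu|\{\theta:|\omega\cdot x-b|\le\varepsilon\}\ge c\varepsilon. \tag{16}$$

With $\kappa$ as in Proposition 2(c), partition $\Theta$ into cells $R$ of diameter at most $\kappa\varepsilon$ and measure at least $c\varepsilon^d$. Say that $R$ is *near* $x\in U$ if it meets the set in (16). Keep only the cells that are near some point of $U$. They lie in $\{|b|\le b_0\}$.

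By (16), on at least half of $U$,
$$\sum_{R\text{ near }x}\min\{|\nu|(R),\varepsilon\}\ge c\varepsilon.$$
Each cell is near only the points of a slab of width $C\varepsilon$. Integration over $x$ therefore gives $\sum_R\min\{|\nu|(R),\varepsilon\}\ge c$. The same bound, with a smaller $c$, holds for the positive or the negative part of $\nu$. The two cases are symmetric, so suppose it holds for $\nu_+$.

Define

$$d\pi=c\varepsilon^{-d}\sum_R\min\{\nu_+(R),\varepsilon\}\,1_R\,d\theta .$$

Since $r\le\kappa\varepsilon$, Proposition 2(c) gives $\pi^r\le\overline{\nu_+}$ for small $c$. Hence $g_\ell-T\pi^r\in K_{\ell-\|\pi\|_1}$. Moreover $\|\pi\|_1\ge c$, and

$$\pi(B(\theta,r))\le Cr^d\varepsilon^{1-d}=Cr^dt^{-(d-1)/4}.$$

By (15) with $q=d$ and $\alpha=(d-1)/4$, the function $g_\ell$ is spread at scale $r$. Proposition 3 proves Theorem 1. ∎

**Proof of Theorem 2(b).** Take $\beta=\beta(k,d)$ in (13), and put $\varepsilon=t^{1/4}$.

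On the second ball in Definition 1(ii), $f_\rho$ equals $\|\mu\|_1$, whereas members of $K_\ell$ are bounded by $\ell$. So if $K_\ell$ comes within $\sqrt t$ of $f_\rho$, then $\ell\ge(1-C_2\sqrt t)\|\mu\|_1$ for a constant $C_2$. Put

$$g_\ell=(1-C_2\sqrt t)J_\varepsilon f_\rho .$$

By Proposition 2, $g_\ell\in K_\ell$ and $\|g_\ell-f_\rho\|^2\le Ct$.

By (iii), $\mu\ge c\,\varsigma\otimes1_{\Lambda}db$, where $\varsigma$ is surface measure on a piece of $\Sigma$ and $\Lambda\subset(-1,1)$ is an interval. Let $\bar\varsigma$ be the average of $\varsigma$ over the rotations defining $J_\varepsilon$. Let $\Lambda'$ be the middle half of $\Lambda$, and put $\pi=c\,\bar\varsigma\otimes1_{\Lambda'}db$. For small $c$, the positive measure representing $g_\ell$ dominates $\pi^r$.

Every rotated copy of $\varsigma$ gives mass at most $Cr^{k-1}$ to a ball of radius $r$. If $r<\varepsilon$, Proposition 2(c) improves this bound for $\bar\varsigma$ to $C\varepsilon^{k-1}(r/\varepsilon)^{d-1}$. In all cases,

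$$\pi(B(\theta,r))\le C\min\{r^k,\ r^dt^{-(d-k)/4}\}.$$

Apply (15) with $(q,\alpha)=(k,0)$ or $(d,(d-k)/4)$, according to which entry attains the minimum defining $\beta(k,d)$. This shows that $g_\ell$ is spread, and Proposition 3 applies. ∎

**Proof of Theorem 2(a).** In this proof put

$$t=(\log n/n)^\beta,\qquad\varepsilon=t^{1/4},\qquad r=nt^2/\log n,$$

so that $\lambda=m\sqrt t$. We project the noise onto the span of a net of neurons, as in [21], [22]. The net is chosen to be finer near $\Sigma$.

Fix a small $\kappa\in(0,1)$. Cover $\{D\le\varepsilon\}$ by balls of radius $\kappa r$. For $i\ge1$, cover $\{2^{i-1}\varepsilon<D\le2^i\varepsilon\}$ by balls of radius $16^{i-1}\kappa r$. Every $\theta$ is then within $\kappa r(1+D(\theta)^2/\sqrt t)^2$ of a center.

The set $\{D\le a\}$ can be covered by $C(1+s^{-k}+s^{-d}a^{d-k})$ balls of radius $s$. The number of centers therefore satisfies

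$$N\le C_\kappa(\log n+r^{-k}+r^{-d}\varepsilon^{d-k})\le C_\kappa\,nt/\log n .$$

The last inequality holds because $\beta$ is at most each of the two entries defining $\beta(k,d)$.

Fix regular inputs, and let $\Pi$ be the empirical projection onto the span of the neurons at the centers. Apply Hoeffding's inequality to an orthonormal basis of this span and to all restrictions of the $H_\theta$. With probability at least $1-n^{-2}$, we have $\|\Pi\xi\|_n^2\le C_\kappa t$ and, for all $\theta$,

$$|\langle\xi,H_\theta-\Pi H_\theta\rangle_n|\le C\sqrt{\frac{\log n}{n}}\,\|H_\theta-\Pi H_\theta\|_n\le Ct+C\sqrt{\kappa t}\,D(\theta)^2 .$$

The last step uses $\|H_\theta-H_{\theta'}\|^2\le C|\theta-\theta'|$ and (4). Here $C$ does not depend on $\kappa$.

Write $f_z=T\nu$ with $\|\nu\|_1\le\sum|c_j|$, and put $h=f_z-f_\rho$. Since $D=0$ on $\mathrm{supp}\,\mu$,

$$\langle\xi,h\rangle_n\le C_\kappa\sqrt t\,\|h\|_n+Ct(\|\nu\|_1+\|\mu\|_1)+C\sqrt{\kappa t}\int D^2d|\nu|. \tag{17}$$

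Compare $f_z$ with the networks that Proposition 1(b) provides for $g=f_\rho$. Since $\lambda\sum c_j^2\ge\sqrt t\,\|\nu\|_1^2$, we get

$$\|h\|_n^2+\sqrt t\,(\|\nu\|_1^2-\|\mu\|_1^2)\le2\langle\xi,h\rangle_n+2n^{-3/4}. \tag{18}$$

Put $a=\|\nu\|_1-\|\mu\|_1$. By Lemma 5,

$$\|\nu\|_1^2-\|\mu\|_1^2=a^2+2\|\mu\|_1a\ge a^2+c\int D^2d|\nu|-C\|h\|.$$

Insert this and (17) in (18). For small $\kappa$, the integral in (17) is absorbed on the left. Also $Ct|a|\le\sqrt t\,a^2+Ct$. Hence

$$\|h\|_n^2\le C\sqrt t\,(\|h\|_n+\|h\|)+Ct .$$

By (2) and (4), $|\|h\|_n-\|h\||\le\sqrt t$. Therefore $\|h\|^2\le Ct$, which proves Theorem 2. ∎

**Proof of Theorem 3.** After a rotation, $f_\rho(x)=\varphi(x_{(1)})$, where $x_{(1)}=e_1\cdot x$ and $\varphi,\varphi'>0$ on $[-1,1]$. Take $\beta=\gamma$ in (13), and put $\varepsilon=t^{1/(d+5)}$.

A cap of $X$ of height $s$ has volume of order $s^{(d+1)/2}$. For small $s$ it follows that

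$$\|(f_\rho-\varphi(1)+s)_+\|^2\asymp s^{(d+5)/2}. \tag{19}$$

So if $K_\ell$ comes within $\sqrt t$ of $f_\rho$, then $\ell\ge\varphi(1)-C_3\varepsilon^2$ for a constant $C_3$.

For a constant $C_4$ chosen below, put
$$g_\ell=\min\{f_\rho,\ \varphi(1)-C_4\varepsilon^2\}.$$
By (19), $\|g_\ell-f_\rho\|^2\le Ct$. For some $b_1>1/2$,

$$g_\ell=\varphi(-1)+\int_{-1}^{b_1}\varphi'(b)H_{e_1,b}\,db .$$

This is a positive mixture of mass $\varphi(1)-C_4\varepsilon^2$.

Choose a smooth $w$ supported in $(-\frac12,\frac12)$, with $0\le w\le\varphi'$ and $w\ge c$ on $[-\frac14,\frac14]$. Let $W(s)=\int_{-\infty}^sw$, and define
$$G(x)=W(e_1\cdot x),\qquad\bar G(x)=E\,W(\omega\cdot x),$$
where $\omega$ is uniform on the spherical cap of radius $\varepsilon$ about $e_1$.

Since $E\omega-e_1=O(\varepsilon^2)$, Taylor's formula gives $\|G-\bar G\|_{C^{d+2}(2X)}\le C\varepsilon^2$. By Proposition 1(c), $G-\bar G\in K_{C_5\varepsilon^2}$, where $C_5$ does not depend on $C_4$. Take $C_4=C_3+C_5$. The decomposition

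$$g_\ell=(g_\ell-G)+\bar G+(G-\bar G)$$

then has total mass at most $\ell$.

Let $\pi$ be a small constant times the product of the law of $\omega$ and Lebesgue measure on $[-\frac18,\frac18]$. The measure representing $\bar G$ dominates $\pi^r$, and

$$\pi(B(\theta,r))\le Cr^d\varepsilon^{1-d}=Cr^dt^{-(d-1)/(d+5)}.$$

Apply (15) with $q=d$ and $\alpha=(d-1)/(d+5)$, for which $(q+1)/(2q+1-\alpha)=\gamma$. Thus $g_\ell$ is spread at scale $r$, and Proposition 3 proves Theorem 3. ∎

## VI. Conclusion

Under (A) and the width condition (2), we have obtained three results on near-minimizers of (1).

1. Up to logarithms, the saturation order on nonconstant $C^2$ functions is $n^{-4(d+1)/(7d+5)}$.

2. On monotone mixtures of dimension $k$, the best exponent is exactly $\beta(k,d)$. For $k<d$, the estimator adapts to the relevant directions if and only if $k\ge3$.

3. A single logistic neuron is learned no faster than $n^{-\gamma}$, up to logarithms, where $\gamma\to1/2$ as $d\to\infty$.

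The exact powers of the logarithm, the sharpness of Theorem 3, and the transition from narrow to wide networks remain open.
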